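# The Price of Unknown Dynamics in Online Convex Optimization with Unbounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In online convex optimization (OCO) with unbounded memory, two linear operators turn the learner's decisions into a history, and each loss is a convex function of that history. Kumar, Dean and Kleinberg gave a dimension-free bound on policy regret in terms of an effective memory capacity. Their learner knows the operators, and they left open the case in which it does not. We determine the minimax regret in that case up to absolute constants. The result covers every decay profile of a contractive memory, with the history observed exactly or to inverse-polynomial precision. For $L$-Lipschitz losses, decisions in the unit ball of $\mathbb R^d$ and memory of half-life $m$, the minimax regret is
$$\Theta\big(Lm\min\{T,\ \sqrt{mT}+\tau\}\big),$$
where $\tau$ is an explicit *resolution time*. No memory capacity determines $\tau$. With exact observations it is $\Theta(d+m)$ for finite memory and $\Theta(dm)$ for discounted memory, although their capacities have the same order. The lower bound rests on a determinant identity that limits how fast any adaptive experiment can reveal a steady-state gain. As an application, we obtain the minimax regret against constant inputs for an unknown contractive linear system.

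## 1 Introduction

Decisions in control, pricing and repeated prediction continue to affect costs long after they are made. OCO with finite memory [2] models this by letting the loss depend on the last $m$ decisions. Kumar, Dean and Kleinberg [13] removed the cutoff. In their framework a history evolves as $h_t=Ah_{t-1}+Bx_t$, and the learner pays $f_t(h_t)$. They prove a policy regret bound of $O(\sqrt{TL\tilde LH_1})$, where $L,\tilde L$ are Lipschitz constants and $H_p=(\sum_k k^p\|A^k\|^p)^{1/p}$ is the effective memory capacity. The bound has no dimension factor. Their results also give the same rate for memory of length $m$ and for memory discounted by $1-1/m$.

These guarantees require the learner to know $A$ and $B$. Removing that requirement is the first open direction in the conclusion of [13]. Standard system identification does not settle it, because the history can have arbitrarily large dimension and cannot be reset between experiments. We show exactly how far the guarantee extends. Both the independence of dimension and the equivalence of finite and discounted memory fail.

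**Contributions.** We define the resolution time $\tau$ of a decay profile (Definition 2.2). We prove that not knowing the dynamics adds $\Theta(Lm\tau)$ to the minimax regret, until the trivial bound is reached (Theorems 3.1 and 3.2). No logarithmic factors are lost. The table gives some cases.

| Known bound on $\lVert A^k\rVert$ | Observations | Order of $\tau$ |
|---|---|---|
| $\mathbf 1\{k<m\}$ | exact | $d+m$ |
| $2^{-(k/m)^\alpha}$, fixed $\alpha>1$ | exact | $d+m(d\log 2d)^{1/\alpha}$ |
| $2^{-k/m}$ | exact or $\beta$ bits | $dm$ |
| $\mathbf 1\{k<m\}$ | $\beta$ bits | $d+m+dm\log\beta/\beta$ |

Under discounted memory the additional regret is $\Theta(LdH_1)$, even when the entire history is observed without noise. Under finite memory all $d$ directions can be tested at once, and the last row gives the precision this takes. Theorem 4.1 transfers the discounted rate to Euclidean control systems.

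**Related work.** The closest work is [13], which treats known operators. Hebbar et al. [11] study steady-state benchmarks in control, also for known systems. For unknown systems, Hazan, Kakade and Singh [10] obtain $\tilde O(T^{2/3})$ regret under adversarial disturbances. Cassel, Cohen and Koren [6] obtain $\tilde O(\sqrt T)$ regret under Gaussian disturbances. These two results compete with feedback policies and depend polynomially on the state dimension. The lower bound of Simchowitz and Foster [15] uses process noise, and that of Chen and Hazan [7] uses instability. Ours needs neither.

Camlibel, van Waarde and Rapisarda [5] determine the shortest noiseless experiment that identifies a whole linear system. Its length exceeds the state dimension. Zames, Lin and Wang [16] study the time needed for worst-case identification of impulse responses. Our learner needs only an approximate steady-state gain, which can take much less time.

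Several tools are borrowed. Giving different inputs different frequencies is standard in identification [14]. The cost of separating nearby frequencies is familiar from Vandermonde inversion and super-resolution [8, 9]. Random placement of exploration within a phase appears in [4], and batching for policy regret in [3]. Our determinant identity uses the displacement structure of a covariance matrix in the sense of [12]. The $\sqrt{mT}$ part of our lower bound adapts the block construction of [13], which builds on [1].

## 2 Framework

**Notation.** We write $[d]=\{1,\dots,d\}$. Norms on $\mathbb R^d$ are Euclidean, and $\nabla$ denotes a subgradient. Asymptotic notation hides absolute constants, except for dependence on a fixed $p$ or $\alpha$ where one appears.

### 2.1 Setup

Let $\mathcal X$ be the unit ball of $\mathbb R^d$, with projection $\Pi$, and let $\mathcal H$ be a real Banach space. Before play, an adversary fixes linear operators $A:\mathcal H\to\mathcal H$ and $B:\mathbb R^d\to\mathcal H$, and losses $f_t:\mathcal H\to\mathbb R$. Starting from $h_0=0$, the decision $x_t\in\mathcal X$ produces $h_t=Ah_{t-1}+Bx_t$. The policy regret is
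$$R_T=\sum_{t=1}^Tf_t(h_t)-\min_{x\in\mathcal X}\sum_{t=1}^T\tilde f_t(x),\qquad \tilde f_t(x)=f_t\Big(\sum_{k<t}A^kBx\Big).$$
We call $S=\sum_{k\ge0}A^kB$ the *steady-state gain*.

**Definition 2.1 (Profile).** A profile is a nonincreasing sequence $(a_k)_{k\ge0}$ with $a_0=1$, $a_k\to0$ and $a_{j+k}\le a_ja_k$. Its half-life is $m=\min\{k:a_k\le1/2\}$.

For every $A$ with $\|A\|\le1$ and $H_1<\infty$, the sequence $\|A^k\|$ is a profile. Every profile satisfies
$$\sum_{k\ge t}a_k\le2ma_t,\qquad\sum_{k\ge0}ka_k\le4m^2.\tag{1}$$
When $m\ge2$, its capacity $(\sum_kk^pa_k^p)^{1/p}$ is $\Theta(m^{1+1/p})$. Appendix A proves these facts and the others in this section.

### 2.2 Assumptions

- **A1.** $\|B\|\le1$ and $\|A^k\|\le a_k$ for all $k$, where $a$ is a profile.
- **A2.** Each $f_t$ is convex and $L$-Lipschitz.
- **A3.** The learner knows $\mathcal H,a,L,T,\varepsilon$, but not $A$ or $B$. Its feedback after round $t$ consists of $f_t$ and a report $\hat h_t$ with $\|\hat h_t-h_t\|\le\varepsilon m$. The adversary fixes the error in advance as a function of $x_1,\dots,x_t$.
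- **A4.** $T\ge\max\{m,2\}$ and $0\le\varepsilon\le T^{-8}$.

The basic case is $\varepsilon=0$, in which the learner is shown the history that it could have computed in [13]. Some such feedback is needed to distinguish $B$ from $-B$. Since $\|h_t\|\le2m$, we refer to $\varepsilon=2^{-\beta}$ as $\beta$ bits of precision.

**Definition 2.2 (Resolution time).** Let $\ell_*$ be the least positive integer $\ell$ such that
$$\max\{a_{k\ell},\varepsilon\}\le(2+m/\ell)^{-k}\quad\text{for some }k\in[d].\tag{2}$$
The resolution time is $\tau=d\ell_*$.

To interpret (2), suppose that $k$ directions are tested together for $k\ell$ rounds. Separating their responses amplifies errors by roughly $(2+m/\ell)^k$. The errors come from the reports and from what remains of earlier decisions. Thus $\ell_*$ is the least affordable number of rounds per direction. It always holds that
$$\ell_*\le2m,\qquad\max\{d,m\}\le\tau\le2dm.\tag{3}$$

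### 2.3 Special Cases

Finite and discounted memory here mean the classes of all operators that decay at least as fast as the corresponding examples in [13].

**Proposition 2.3.**

1. *Finite memory.* If $a_k=\mathbf 1\{k<m\}$, then $\tau=\Theta(d+m)$ for $\varepsilon=0$, and $\tau=\Theta(d+m+dm\log\beta/\beta)$ for $\varepsilon=2^{-\beta}$.
2. *Discounted memory.* If $a_k=\rho^k$, then $dm\le\tau\le2dm$ for every allowed $\varepsilon$.
3. *Intermediate decay.* If $a_k=2^{-(k/m)^\alpha}$ with $\alpha>1$, and $\varepsilon=0$, then $\tau=\Theta(d+m(d\log2d)^{1/\alpha})$.

## 3 Regret Analysis

Our algorithm uses a *probe* (Lemma B.1). Given $z\in\mathcal X$ and $j\ge1$, the probe plays within distance $2\cdot4^{-j}$ of $z$ for $N_j=150j\tau$ rounds. It then estimates $S$ to within $3m4^{-j}$. It works by attaching a slightly different exponential to each coordinate and separating the responses by interpolation.

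The center $z$ must stay fixed throughout a probe, which prevents the learner from reacting to losses. We therefore maintain a fast iterate for ordinary rounds and a slow iterate for probes, and we place the probes at random.

> **Algorithm 1: Probe-and-Descend**
>
> Set $\Gamma=3Lm$, $\eta=1/(\Gamma\sqrt{mT})$, $\eta'=1/(\Gamma\tau)$, $u=z=0$ and $\hat S_0=0$.
>
> Stage $j=1,2,\dots$ consists of $2^j$ blocks of $N_j$ rounds. In stage $j$:
>
> 1. If the stage ends by round $T$, set $p_j=2^{-j}$ and mark one of its blocks uniformly at random. Otherwise set $p_j=0$ and mark none.
> 2. Outside the marked block, play $u$. In the marked block, run the probe with parameters $(z,j)$ and call its output $\hat S_j$.
> 3. After every round $t$, put $\phi_t(x)=f_t(\hat S_{j-1}x)$ and update $u\leftarrow\Pi\big(u-\eta(1-p_j)\nabla\phi_t(u)\big)$.
> 4. After every block, update $z\leftarrow\Pi\big(z-\eta'p_j\sum_{t\in\text{block}}\nabla\phi_t(z)\big)$.

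**Theorem 3.1.** Under A1–A4, in every Banach space $\mathcal H$, Algorithm 1 satisfies
$$\mathbb ER_T=O\big(Lm\min\{T,\sqrt{mT}+\tau\}\big).$$

The proof, in Appendix B, uses A1 only through $\|A^kB\|\le a_k$. If instead $\|A^k\|\le C_0a_k$, rescaling the norm gives the same bound with $C_0L$ in place of $L$. Every operator with $H_1<\infty$ has spectral radius below one, so it admits such a bound with a geometric profile.

Theorem 3.1 cannot be improved for any choice of the parameters.

**Theorem 3.2.** For every profile $a$, every $d$ and $L$, and all $T,\varepsilon$ satisfying A4, there is a finite-dimensional $\mathcal H$ with the following property. For every randomized learner, some instance satisfying A1–A3 has
$$\mathbb ER_T=\Omega\big(Lm\min\{T,\sqrt{mT}+\tau\}\big).$$

The construction, in Appendix C, has three parts. First, the history stores the past decisions together with one scalar, obtained by convolving them with an unknown kernel. Second, this kernel is a smoothed Gaussian vector $\sigma$ plus a decaying Gaussian sequence that sums to zero. The gain depends only on $\sigma$, but the zero-sum part masks it. Third, we show that the Fisher information $J$ about $\sigma$ after $n$ rounds obeys
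$$\det(I+\kappa J)=r^{-2n}$$
for *every* decision sequence with $x_1\ne0$. Here $r$ is the decay rate of the mask and $\kappa$ measures its strength. The learner can redistribute information among directions, but it cannot change this determinant.

**Specialization to finite and discounted memory.** Combining the theorems with Proposition 2.3 gives the following rates.

**Corollary 3.3.** With exact observations, the minimax regret over all history spaces is
$$\Theta\big(Lm\min\{T,\sqrt{mT}+d\}\big)\quad\text{for finite memory},$$
$$\Theta\big(Lm\min\{T,\sqrt{mT}+dm\}\big)\quad\text{for discounted memory}.$$

For $d=m$ and $T=m^2$, these rates are $Lm^{5/2}$ and $Lm^3$. The gap survives the customary truncation of memory. Cutting the profile $2^{-k/m}$ at lag $\lceil100m\log_2T\rceil$ changes each entry by at most $T^{-100}$. Yet it reduces $\tau$ to $O(d+m\log T)$, and so reduces the regret in this example from order $Lm^3$ to order $Lm^{5/2}$.

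**Comparison with prior work.** With known operators, the bound of [13] is $O(Lm\sqrt{mT})$, since $\tilde L\le2Lm$ and $H_1\le4m^2$. Our theorems show that this rate is attainable with unknown operators exactly when $T=\Omega(\tau^2/m)$, apart from the trivial range $T=O(m)$. For discounted memory the threshold is $d^2m$.

## 4 Application: Online Linear Control

**Background.** The simplest control problem in [13] compares the learner with the best constant input. We consider its disturbance-free version with unknown matrices. The state is a vector of arbitrary finite dimension with the Euclidean norm, and it is observed exactly. Inputs lie in the unit ball of $\mathbb R^d$. Costs are convex and $L$-Lipschitz in the state.

**Formulation as OCO with unbounded memory.** Take the state as the history. If $\|A\|_2\le1-\gamma$ and $\|B\|_2\le1$, the profile $(1-\gamma)^k$ applies and $m=\Theta(1/\gamma)$. The space used for Theorem 3.2 is not Euclidean, so the lower bound needs a further construction, given in Appendix D.

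**Theorem 4.1.** For $0<\gamma\le1/20$ and $T\ge1/\gamma$, the minimax regret of this problem, over all state dimensions, is
$$\Theta\Big(L\min\Big\{\frac T\gamma,\ \frac{\sqrt T}{\gamma^{3/2}}+\frac d{\gamma^2}\Big\}\Big).$$

In particular, no controller improves on the trivial bound by more than a constant factor until it has had about one mixing time per input coordinate.

## 5 Conclusion

With known dynamics, the half-life determines the minimax regret of the classes studied here. With unknown dynamics, the far tail of the memory and the precision of the observations also matter, and the resolution time accounts for both.

We have not treated observation errors of constant size or decision sets other than balls. Algorithm 1 is also given the profile. It is open whether the same rates can be reached when only the half-life is known and the true tail happens to be light.

## Organization of the Appendix

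- Appendix A verifies the statements of Section 2.
- Appendix B constructs the probe and proves Theorem 3.1.
- Appendix C proves the determinant identity and Theorem 3.2.
- Appendix D proves Theorem 4.1.

## A Framework

Monotonicity and submultiplicativity give
$$\tfrac12\mathbf 1\{k<m\}\le a_k\le2^{-\lfloor k/m\rfloor}.$$
This gives the order of the capacity and the bound $\sum_ka_k\le2m$. Then (1) follows from $\sum_{k\ge t}a_k\le a_t\sum_ka_k$ and $\sum_kka_k=\sum_{t\ge1}\sum_{k\ge t}a_k$.

The pair $(\ell,k)=(2m,1)$ satisfies (2), because $\max\{a_{2m},\varepsilon\}\le1/4$. Any pair satisfying (2) has $a_{k\ell}<1/2$, and hence $d\ell\ge k\ell\ge m$. This proves (3).

*Proof of Proposition 2.3.* Write $v=m/\ell$.

For finite memory and $\varepsilon=0$, condition (2) says $v\le k$, so $\ell_*=\lceil m/d\rceil$. For $\varepsilon=2^{-\beta}$, where $\beta\ge8$, it also requires $k\log_2(2+v)\le\beta$. Together these force $v\le d$ and $v=O(\beta/\log\beta)$. Conversely, both requirements hold for
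$$k=\min\{d,\lfloor\beta/\log_2(2+\beta)\rfloor\},\qquad\ell=\lceil m/k\rceil.$$
Thus $\ell_*=\Theta(1+m/d+m\log\beta/\beta)$.

For discounted memory, (2) implies $\rho^\ell<1/2$, so $\ell_*\ge m$.

For intermediate decay, (2) reads $v^\alpha\log_2(2+v)\le k^{\alpha-1}$, which is weakest at $k=d$. Its largest solution is $v_*=\Theta\big((d^{\alpha-1}/\log2d)^{1/\alpha}\big)$, and $\ell_*=\lceil m/v_*\rceil$. ∎

## B Regret Analysis: Upper Bound

### B.1 The probe

**Lemma B.1.** Let $j\ge1$ satisfy $2^jN_j\le T$, let $\delta=4^{-j}$, and let $z\in\mathcal X$. There is a deterministic procedure lasting $N_j$ rounds whose decisions lie in $\mathcal X$ and within $2\delta$ of $z$. Whatever was played before it, its output satisfies $\|\hat S-S\|\le3m\delta$.

*Proof.* **Parameters.** Put $\ell=\ell_*$ and let $k$ witness (2). Define
$$Q=2+m/\ell,\qquad M=64Q/\delta\le Q^{9j}.$$
The hypothesis gives $1/\delta\le(T/(150\tau))^2$. Since $Q\le3\tau$ and $d\le\tau$, both $M$ and $2d/\delta^2$ are at most $T^4\le\varepsilon^{-1/2}$.

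Let $g$ be the largest integer in $[d]$ with $M^g\le\varepsilon^{-1/2}$, so that $g=d$ when $\varepsilon=0$. We claim that
$$k\le36jg,\qquad8d/\delta^2\le M^{3g}.$$
Both are immediate if $g=d$. If $g<d$, then $M^{2g}\ge M^{g+1}>\varepsilon^{-1/2}\ge2d/\delta^2$, which gives the second inequality. The first then follows from $Q^k\le1/\varepsilon<M^{4g}\le Q^{36jg}$.

Let $W=72jg\ell$. By submultiplicativity and (2),
$$a_W\le Q^{-k\lfloor W/(k\ell)\rfloor}\le Q^{k-W/\ell}\le Q^{-36jg}\le M^{-4g}.$$
Consequently,
$$M^g(4a_W+\varepsilon)\le4M^{-3g}+\sqrt\varepsilon\le\delta^2/d.\tag{4}$$

Finally, put $\omega=\delta\ell/(4m)\le1/8$, and for $0\le i\le g$ let
$$\nu_i=1-i\omega/g,\qquad\theta_i=\nu_i^{1/\ell}.$$
Then
$$0\le1-\theta_i\le-\frac{\ln\nu_i}{\ell}\le\frac{2\omega}\ell=\frac\delta{2m}.\tag{5}$$

**Decisions.** Split the standard basis into $\lceil d/g\rceil$ groups of size $g$, padding the last with zero vectors. Handle the groups in turn. For a group $e_1,\dots,e_g$, use $n=W+g\ell$ rounds, numbered $s=1,\dots,n$, and play
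$$x_s=(1-\delta)z+\frac\delta{\sqrt g}\sum_{i=1}^g\theta_i^{\,n-s}e_i.\tag{6}$$
All groups together take at most $(2d/g)\cdot73jg\ell\le N_j$ rounds. Play $z$ in the remaining rounds.

**Estimate.** Let $S(\theta)=\sum_{t\ge0}\theta^tA^tB$. Formula (6) defines a point of $\mathcal X$ within $2\delta$ of $z$ for every integer $s\le n$, including $s\le0$. Had it been played throughout the infinite past, the history at time $s$ would be
$$(1-\delta)Sz+\frac\delta{\sqrt g}\sum_{i=1}^g\theta_i^{\,n-s}S(\theta_i)e_i.$$
The actual decisions agree with this sequence at all lags below $s$. By (1), the actual history differs from the displayed one by at most $4ma_s$. For $v=0,\dots,g$ we therefore have
$$\hat h_{n-v\ell}=\nu_0^v(1-\delta)Sz+\frac\delta{\sqrt g}\sum_{i=1}^g\nu_i^vS(\theta_i)e_i+E_v,\qquad\|E_v\|\le m(4a_W+\varepsilon).$$

Let $\sum_vc_{iv}\nu^v=\prod_{i'\ne i}(\nu-\nu_{i'})/(\nu_i-\nu_{i'})$ be the $i$th Lagrange polynomial for the nodes $\nu_0,\dots,\nu_g$. Using $\binom gi\le2^g$ and $g!\ge(g/e)^g$, we get
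$$\sum_v|c_{iv}|\le\frac{2^g}{(\omega/g)^g\,i!\,(g-i)!}\le\Big(\frac{4e}\omega\Big)^g\le M^g.$$
For each nonzero $e_i$, define
$$\hat Se_i=\frac{\sqrt g}\delta\sum_{v=0}^gc_{iv}\hat h_{n-v\ell}.$$
The sum cancels every exponential except the $i$th. By (4),
$$\|\hat Se_i-S(\theta_i)e_i\|\le\frac{\sqrt g}\delta\cdot\frac{m\delta^2}d\le\frac{m\delta}{\sqrt d}.$$

Let $\Delta$ be the $d\times d$ diagonal matrix holding the value $\theta_i$ assigned to each coordinate. Cauchy–Schwarz over the $d$ columns gives $\|\hat S-\sum_tA^tB\Delta^t\|\le m\delta$. By (1) and (5),
$$\Big\|\sum_tA^tB(\Delta^t-I)\Big\|\le\sum_ta_t\frac{t\delta}{2m}\le2m\delta.$$
Adding the two errors proves the lemma. ∎

### B.2 Proof of Theorem 3.1

All histories have norm at most $2m$, so $R_T\le4LmT$. It remains to prove the bound $O(Lm(\sqrt{mT}+\tau))$.

Lemma B.1 applies in every stage that has a marked block. Hence, in stage $j$,
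$$\|\hat S_{j-1}-S\|\le12m4^{-j},\qquad\|\hat S_{j-1}\|\le3m.$$
These also hold for $j=1$. In particular, every $\phi_t$ is convex and $\Gamma$-Lipschitz.

Let $u_t,z_t$ be the two iterates during round $t$, and let $j(t)$ be its stage. Put $\bar x_t=z_t$ in marked blocks and $\bar x_t=u_t$ elsewhere. For $t\le0$ put $x_t=\bar x_t=0$. If $x^*$ is a best fixed decision, then
$$R_T\le\underbrace{\sum_t\big(\phi_t(\bar x_t)-\phi_t(x^*)\big)}_{(a)}+\underbrace{L\sum_t\|h_t-S\bar x_t\|}_{(b)}+\underbrace{2L\sum_t\|\hat S_{j(t)-1}-S\|}_{(c)}+\underbrace{L\sum_t\sum_{k\ge t}a_k}_{(d)}.$$

**Term (a).** Condition on everything before stage $j$. The functions $\phi_t$ and both iterates are then determined throughout that stage, since they do not depend on which block is marked. Thus
$$\mathbb E(a)=\mathbb E\sum_t(1-p_{j(t)})\big(\phi_t(u_t)-\phi_t(x^*)\big)+\mathbb E\sum_tp_{j(t)}\big(\phi_t(z_t)-\phi_t(x^*)\big).$$
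Projected subgradient descent on the unit ball, started at $0$ with step $\eta$, has regret at most $\frac1{2\eta}+\frac\eta2\sum\|\nabla\|^2$ on every sequence of convex losses [17]. Apply this to $u$ round by round and to $z$ block by block:
$$\mathbb E(a)\le\frac1{2\eta}+\frac{\eta\Gamma^2T}2+\frac1{2\eta'}+\frac{\eta'}2\sum_{j\ge1}2^j(2^{-j}N_j\Gamma)^2=O\big(\Gamma(\sqrt{mT}+\tau)\big).$$

**Term (b).** We have $h_t-S\bar x_t=\sum_{k\ge0}A^kB(x_{t-k}-\bar x_t)$. By the triangle inequality and (1),
$$\sum_t\|h_t-S\bar x_t\|\le2m\sum_t\|x_t-\bar x_t\|+4m^2\sum_t\|\bar x_t-\bar x_{t-1}\|.$$
The first sum on the right is at most $\sum_j2\cdot4^{-j}N_j=O(\tau)$. There are at most $\log_2(T/m)$ marked blocks, and each causes at most two jumps of size at most $2$. So the second sum is at most
$$\eta\Gamma T+4\log_2(T/m)=O(\sqrt{T/m}).$$
Hence $(b)=O(Lm(\tau+\sqrt{mT}))$.

**Terms (c) and (d).** We have $(c)\le\sum_j2^jN_j\cdot24Lm4^{-j}=O(Lm\tau)$. By (1) and A4, $(d)\le4Lm^2\le4Lm\sqrt{mT}$. ∎

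## C Regret Analysis: Lower Bound

### C.1 The history space

Let $K$ be the number of indices $0\le i<T$ with $a_i>0$. Define
$$\mathcal H=\mathbb R\times(\mathbb R^d)^K,\qquad\|(y,w)\|=\max\Big\{|y|,\sum_{i<K}a_i\|w_i\|\Big\}.$$
Call a sequence $G_0,G_1,\ldots\in\mathbb R^d$ *admissible* if $\|G_i\|\le a_i$ for all $i$ and $G_i=0$ for $i\ge T$. For such a kernel, set
$$A(y,w)=\Big(\sum_i\langle G_{i+1},w_i\rangle,\ (0,w_0,\dots,w_{K-2})\Big),\qquad Bx=\big(\langle G_0,x\rangle,\ (x,0,\dots,0)\big).$$
For $k\ge1$, the operator $A^k$ shifts $w$ by $k$ places and has first coordinate $\sum_i\langle G_{i+k},w_i\rangle$. Since $a_{i+k}\le a_ia_k$, Assumption A1 holds. The history is
$$h_t=\big(y_t,(x_t,x_{t-1},\dots)\big),\qquad y_t=\sum_{i<t}\langle G_i,x_{t-i}\rangle.$$

The first lemma adapts the block argument of [13] to an arbitrary profile.

**Lemma C.1.** In this space, every learner has expected regret $\Omega(Lm\sqrt{mT})$ on some instance with $G=0$ and exact reports.

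*Proof.* Let $q=\lceil m/2\rceil$ and $N=\lfloor(T+1)/q\rfloor-1$. Since $T+1\ge2q$, we have $N\ge T/(3q)$. Draw independent uniform signs $\chi_1,\dots,\chi_N$. For $b\in[N]$ and $bq\le t<(b+1)q$, let
$$f_t(h_t)=\frac L2\chi_b\sum_{s=(b-1)q+1}^{bq}\langle e_1,x_s\rangle,$$
and let all other losses vanish. These linear losses read only lags $i\le2q-2<m$, where $a_i>1/2$. They are therefore $L$-Lipschitz.

The decisions involved are made before $\chi_b$ is revealed, so the learner's expected loss is zero. The best fixed decision has loss $-\frac L2q^2|\sum_b\chi_b|$. Khintchine's inequality, $\mathbb E|\sum_bc_b\chi_b|\ge(\frac12\sum_bc_b^2)^{1/2}$, now gives the claim. ∎

### C.2 The determinant identity

Let $\sigma,\xi_0,\xi_1,\dots$ be independent $N(0,I_d/d)$ vectors. Fix $r\in(0,1)$ and $\Lambda\ge0$. Consider the observations
$$o_t=\langle\sigma,x_t\rangle+\Lambda(v_t-v_{t-1}),\qquad v_t=\sum_{i<t}r^i\langle\xi_i,x_{t-i}\rangle,\qquad v_0=0,$$
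where each $x_t$ is a function of $o_1,\dots,o_{t-1}$. Let $\hat\sigma=\mathbb E[\sigma\mid o_1,\dots,o_n]$.

**Lemma C.2.** If $\Lambda=0$, then $\mathbb E\|\hat\sigma\|^2\le n/d$. If $\Lambda>0$ and $\kappa=\Lambda^2(r^{-2}-1)$, then
$$\mathbb E\|\hat\sigma\|^2\le\frac{2n\ln(1/r)}{d\ln(1+\kappa)}.$$

*Proof.* Each $o_t$ is a linear measurement of the Gaussian vector $(\sigma,\xi_0,\dots,\xi_{n-1})$, with coefficients determined by earlier observations. By induction on $t$, the posterior is the Gaussian law that would result if the realized decisions had been fixed in advance. Moreover,
$$\mathbb E\|\hat\sigma\|^2=1-\mathbb E\operatorname{tr}\operatorname{Cov}(\sigma\mid o_1,\dots,o_n).$$
It therefore suffices to bound $1-\operatorname{tr}\operatorname{Cov}$ for each fixed decision sequence.

If $\Lambda=0$, the covariance is $1/d$ times the projection onto $\operatorname{span}(x_1,\dots,x_n)^\perp$. This proves the first claim.

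Now let $\Lambda>0$. Initial zero decisions produce zero observations, and discarding them only decreases $n$. So assume $x_1\ne0$. Let $X$ be the $n\times d$ matrix with rows $x_t^\top$, and let $D$ be the $n\times n$ downward shift. The vector $(v_1,\dots,v_n)$ has covariance $\Sigma/d$, where
$$\Sigma=\sum_{i\ge0}r^{2i}D^iXX^\top(D^i)^\top,\qquad\text{so that}\qquad XX^\top=\Sigma-r^2D\Sigma D^\top.\tag{7}$$
The vectors $D^iXx_1$ for $0\le i<n$ form a triangular basis of $\mathbb R^n$, so $\Sigma$ is invertible.

Put $C=\Lambda^2(I-D)\Sigma(I-D)^\top$ and $J=X^\top C^{-1}X$. The observation vector is $X\sigma$ plus independent Gaussian noise of covariance $C/d$. Hence the posterior covariance of $\sigma$ is $(I+J)^{-1}/d$. Substituting (7) gives
$$C+\kappa XX^\top=\Lambda^2\big(r^{-2}\Sigma-D\Sigma-\Sigma D^\top+r^2D\Sigma D^\top\big)=\Lambda^2(r^{-1}I-rD)\,\Sigma\,(r^{-1}I-rD)^\top.$$
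Since $D$ is strictly triangular,
$$\det(I+\kappa J)=\frac{\det(C+\kappa XX^\top)}{\det C}=r^{-2n}.$$

For each eigenvalue $J_i\ge0$ of $J$, concavity and monotonicity of the logarithm give
$$\ln(1+\kappa J_i)\ge\min\{J_i,1\}\ln(1+\kappa)\ge\frac{J_i}{1+J_i}\ln(1+\kappa).$$
Sum over $i$ and use $1-\operatorname{tr}\operatorname{Cov}=\frac1d\sum_iJ_i/(1+J_i)$. ∎

### C.3 Hiding the gain

**Lemma C.3.** In the space of Section C.1, every learner has expected regret at least $cLm\min\{T,\tau\}-11Lm^2$ on some instance, where $c>0$ is absolute.

*Proof.* **Parameters.** If $\ell_*\le16$, take any $r\in(0,1)$ and
$$\Lambda=0,\qquad q=\lceil m/2\rceil,\qquad n=\min\{T,\lfloor d/16\rfloor\}.$$
Otherwise $m\ge9$ by (3). In that case put $\ell=\ell_*-1$ and $Q=2+m/\ell\ge5/2$, and take
$$r=Q^{-8/\ell},\qquad q=\lfloor m/4\rfloor,\qquad\Lambda=q\sqrt{1-r},\qquad n=\min\{T,\lfloor d\ell/1280\rfloor\}.$$
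In both cases $q\ge m/7$, $2q-2<m$ and $n\ge\min\{T,\tau/2560-1\}$.

We claim that every strategy in Lemma C.2 satisfies
$$\mathbb E\|\hat\sigma\|^2\le1/16.\tag{8}$$
This is immediate when $\Lambda=0$. Otherwise,
$$\sqrt\kappa\ge q(r^{-1}-1)\ge q\ln(1/r)\ge\frac{8\ln(5/2)}7\cdot\frac m\ell\ge Q-2.$$
For $x\ge1/2$ we have $(1+x^2)^5\ge1+5x^2+10x^4\ge2+x$. Hence $\ln(1+\kappa)\ge\frac15\ln Q$. The bound in Lemma C.2 is then at most $80n/(d\ell)\le1/16$.

When $\Lambda>0$ we also need two facts about $r$. Since $\ell<\ell_*$, condition (2) fails at $\ell$ for every $k\in[d]$. For $m\le i\le d\ell$, apply this with $k=\lceil i/\ell\rceil$, which is at most $2i/\ell$ because $\ell\le2m$. This gives the first inequality below, and $\ell\le2m$ gives the second:
$$\max\{a_i,\varepsilon\}>r^{i/4}\quad(m\le i\le d\ell),\qquad r^{1/4}\le2^{-1/m}.\tag{9}$$

**A random kernel.** Let $\psi(\zeta)=\frac1q(1+\zeta+\dots+\zeta^{q-1})^2$. Its coefficients $\psi_i$ lie in $[0,1]$, sum to $q$, and vanish for $i\ge m$. Define
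$$\sum_i\bar G_i\zeta^i=\frac{\psi(\zeta)}{120}\Big(\sigma+\Lambda(1-\zeta)\sum_ir^i\xi_i\zeta^i\Big).$$
Then, almost surely,
$$\sum_i\bar G_i=\frac{q\sigma}{120},\qquad\bar y_t:=\sum_{i<t}\langle\bar G_i,x_{t-i}\rangle=\frac1{120}\sum_{i<t}\psi_io_{t-i}.\tag{10}$$

Let $\mathcal E$ be the event that
$$\|\sigma\|\le12\quad\text{and}\quad\sup_j\Big\|\sum_{i\le j}r^{i/2}\xi_i\Big\|\le\frac{12}{\sqrt{1-r}}.$$
Markov's inequality and Doob's maximal inequality, applied to squared norms, give $\Pr(\mathcal E^c)\le2/144$.

Work on $\mathcal E$. If $\Lambda=0$, then $\|\bar G_i\|\le\frac1{10}\mathbf 1\{i<m\}$. If $\Lambda>0$, then
$$120\,\bar G_i=\psi_i\sigma+\sqrt{1-r}\,(U_i-U_{i-q}),\qquad U_i=\sum_{\max\{0,i-q+1\}\le j\le i}r^j\xi_j.$$
Summation by parts bounds any sum $\sum_{j=s}^{s'}r^j\xi_j$ in norm by $24r^{s/2}/\sqrt{1-r}$. For $i\ge m\ge4q$, both $U_i$ and $U_{i-q}$ start at an index of at least $i/2$. Therefore
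$$\|\bar G_i\|\le\tfrac12\quad(i<m),\qquad\|\bar G_i\|\le\tfrac25r^{i/4}\quad(i\ge m).\tag{11}$$
For either choice of $\Lambda$, it follows that $\|\bar G_i\|\le2^{-i/m}$ for all $i$.

**The instance.** Draw the kernel conditioned on $\mathcal E$. Set $G_i=\bar G_i$ if $i<n$ and $\|\bar G_i\|\le a_i$, and set $G_i=0$ otherwise. Then $G$ is admissible.

A lag $i<n$ can be dropped only if $\Lambda>0$, $i\ge m$ and $r^{i/4}>a_i$. By (9), such a lag has $r^{i/4}<\varepsilon$. Summing (11) from the first dropped lag gives
$$\sum_{i<n}\|G_i-\bar G_i\|\le\tfrac25\varepsilon\sum_{j\ge0}2^{-j/m}\le\varepsilon m.\tag{12}$$
In particular, nothing below lag $n$ is dropped when $\varepsilon=0$.

For $t\le n$, let the report be $h_t$ with $\bar y_t$ in place of $y_t$. By (12), this satisfies A3. Let $f_t(y,w)=-Ly$ for $t\le n$. Later losses are zero and later reports are exact.

**Regret.** Write $P_j=\sum_{i\le j}G_i$. Use (10), (12), the bound $n\varepsilon\le1$, and (1) for the profile $2^{-i/m}$ to get
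$$\sum_{j<n}\Big\|P_j-\frac{q\sigma}{120}\Big\|\le n\varepsilon m+\sum_ii2^{-i/m}\le5m^2.$$
Comparing with the fixed decision $\sigma/\|\sigma\|$ yields
$$R_T\ge L\sum_{s=1}^n\Big\langle P_{n-s},\frac\sigma{\|\sigma\|}-x_s\Big\rangle\ge\frac{Lq}{120}\sum_{s=1}^nZ_s-10Lm^2,\tag{13}$$
where $Z_s=\|\sigma\|-\langle\sigma,x_s\rangle\in[0,2\|\sigma\|]$.

To bound $Z_s$, fix the learner's random seed and run it on the reports $\bar y_t$ under the unconditioned Gaussian law. Extend its rule arbitrarily to any transcripts on which it is undefined. The losses are fixed, and the rest of each report consists of its own decisions. By (10), $x_s$ is therefore a function of $o_1,\dots,o_{s-1}$, and (8) applies. Hence
$$\mathbb E\langle\sigma,x_s\rangle=\mathbb E\langle\hat\sigma,x_s\rangle\le\tfrac14.$$
Also $\mathbb E\|\sigma\|\ge\mathbb E\|\sigma\|_1/\sqrt d=\sqrt{2/\pi}>3/4$, so $\mathbb EZ_s\ge1/2$. Cauchy–Schwarz gives $\mathbb E[Z_s\mathbf 1_{\mathcal E^c}]\le2/\sqrt{72}<1/4$. Thus
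$$\mathbb E[Z_s\mid\mathcal E]\ge\tfrac14.\tag{14}$$

Averaging over the seed, (13) and (14) give expected regret at least $Lmn/3360-10Lm^2$. The distribution of the instance does not depend on the seed, so some fixed instance attains this bound. Substituting the lower bound on $n$ proves the lemma. ∎

### C.4 Proof of Theorem 3.2

Let $V$ be the learner's worst-case expected regret in the space of Section C.1. Lemma C.1 gives $Lm\sqrt{mT}=O(V)$, and hence $Lm^2=O(V)$ because $T\ge m$. Lemma C.3 then gives $Lm\min\{T,\tau\}=O(V)$. The theorem follows from
$$\sqrt{mT}+\min\{T,\tau\}\ge\min\{T,\sqrt{mT}+\tau\}.\qquad∎$$

## D Online Linear Control

*Proof of Theorem 4.1.* The upper bound follows from Theorem 3.1 and (3).

For the lower bound, let $m=\lfloor1/(20\gamma)\rfloor\ge1/(40\gamma)$ and $\lambda=1-3\gamma$. We use kernels that are admissible for the profile $2^{-i/m}$. They satisfy $\|G_i\|\le2^{-20\gamma i}\le\lambda^{2i}$.

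**A Euclidean realization.** The state is $(\mu,w,y')\in\mathbb R^d\times(\mathbb R^d)^T\times\mathbb R$, with dynamics
$$\mu_t=\lambda\mu_{t-1}+x_t,\qquad w_t=(\sqrt\gamma\,\mu_{t-1},\ \lambda w_{t-1,0},\dots,\lambda w_{t-1,T-2}),$$
$$y'_t=\lambda y'_{t-1}+\gamma^{3/2}\sum_i\lambda^{-i}\langle G_i,w_{t-1,i}\rangle.$$
Without the last sum, the transition matrix has norm $\sqrt{\lambda^2+\gamma}\le1-2\gamma$. That sum adds a matrix of norm at most $\gamma^{3/2}(1-\lambda^2)^{-1/2}\le\gamma$. Thus $\|A\|_2\le1-\gamma$ and $\|B\|_2=1$. Note that $w_{t,i}=\sqrt\gamma\,\lambda^i\mu_{t-1-i}$.

**The term in $d$.** The output $y'_t$ is obtained from $y_t=\sum_{i<t}\langle G_i,x_{t-i}\rangle$ by the known causal filter with generating function
$$\Big(\frac{\gamma\zeta}{1-\lambda\zeta}\Big)^2.$$
Its coefficients are nonnegative, with sum $1/9$ and first moment $O(m)$.

Draw $G$ as in Lemma C.3 with $\varepsilon=0$. Use the loss $-Ly'$ in the first $n$ rounds and zero afterwards. The whole state is a known function of the decisions and of $y_1,\dots,y_t$, so (14) still holds.

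The filtered version of $\bar G$ has sum $q\sigma/1080$ and first absolute moment $O(m^2)$. Below lag $n$ it agrees with the filtered version of $G$. So (13) holds with $1080$ in place of $120$ and with remainder $O(Lm^2)$. Since $\tau\ge dm$, the learner's worst-case expected regret $V$ satisfies
$$V\ge\Omega(Lm\min\{T,dm\})-O(Lm^2).\tag{15}$$

**The term in $\sqrt T$.** Take $G=0$. After the first $3m$ rounds, form $\lfloor T/m\rfloor-3\ge T/(2m)$ blocks of length $m$. In block $b$, use the $L$-Lipschitz loss
$$\chi_bLm^{-1/2}\sum_{i=m}^{2m-1}\langle e_1,w_{t,i}\rangle,$$
where the $\chi_b$ are independent uniform signs. All other losses are zero.

The sum depends only on decisions made before the block, so the learner's expected loss is zero. Under the constant input $e_1$, each summand is at least $\sqrt\gamma\,m\lambda^{3m}\ge\sqrt\gamma\,m/2$. The total loss of that input in block $b$ is therefore $\chi_b$ times a deterministic number that is $\Omega(Lm^2)$. Taking the better of $\pm e_1$ and applying Khintchine's inequality gives $V=\Omega(Lm\sqrt{mT})$.

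This bound absorbs the remainder in (15), as in Section C.4. Substituting $m=\Theta(1/\gamma)$ gives the stated rate. ∎
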